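\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm}
\usepackage{xspace}

\newcommand{\prob}[1]{\Pr\left[#1\right]}
\newcommand{\expect}[1]{E\left(#1\right)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sphere}{\textnormal{\textsc{Sphere}}\xspace}
\DeclareMathOperator{\unif}{Unif}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of Finite First Hitting Time\\
in Noisy Particle Swarm Optimisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We give a short, self-contained proof of the theorem of Lehre and
  Witt that the Noisy PSO has finite expected first hitting time (FHT)
  on the one-sided \sphere function. The proof follows a single
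  particle, and all it needs to know about the local and global best
  positions is that they are bounded. A sum of two squares shows that
  the particle keeps returning to a bounded region, and from there the
  noise steers it to the target with constant probability. The argument
  covers every noise level and the whole mean square stability region.
  It also carries over to every continuous function on $\R^n$ that
  tends to infinity at infinity.
\end{abstract}

\section{Introduction}

In Particle Swarm Optimisation (PSO), due to Kennedy and Eberhart
\cite{KE}, a function is minimised by particles that move through its
domain. In each step, a particle keeps a fraction $\omega$ of its
velocity and is pulled towards its own best position $P_t$ and the best
position $G_t$ of the swarm. The two pulls have random strengths,
scaled by parameters $\varphi_1$ and $\varphi_2$. A basic question is
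whether the swarm gets close to an optimum in finite expected time.

Much of the theory deals with the stability of the trajectories. Jiang
et al.\ \cite{JLY} kept $P_t$ and $G_t$ fixed and showed that the
variance of a particle converges when a certain polynomial in
$\omega,\varphi_1,\varphi_2$, called $f(1)$, is positive. Bonyadi and
Michalewicz \cite{BM} and Cleghorn and Engelbrecht \cite{CE} replaced
the fixed best positions by random variables with fixed or convergent
moments. A second approach uses quadratic Lyapunov functions. It was
taken by Kadirkamanathan et al.\ \cite{KSF} and Gerwien et al.\
\cite{GVR}, and Wakasa et al.\ \cite{WTN} recovered the exact region of
\cite{JLY} from a linear matrix inequality.

Stability does not make the swarm approach an optimum, and guarantees
of this kind usually concern modified algorithms. Tong et al.\
\cite{TCLW} proved almost sure convergence for two such variants.
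Recently, Borghi et al.\ \cite{BHK} combined a quadratic Lyapunov
function with mean-field methods for a PSO that has Gaussian noise, a
smoothed global best, and no memory.

Lehre and Witt \cite{LW} proposed the expected \emph{first hitting
time} (FHT) as a measure of performance and showed that it can be
infinite for the basic PSO. They introduced the Noisy PSO, which adds a
uniform perturbation from $[-\delta/2,\delta/2]$ to each velocity.
Their main result \cite[Theorem~2]{LW} concerns the function
$\sphere^+$, which is $x^2$ restricted to $x\ge0$. It says that the
expected FHT for the interval $[0,\epsilon]$ is finite if $G_0\ge0$ and
\begin{equation}\label{eq:lw}
  0\le\omega<1,\qquad 0<\varphi_1+\varphi_2<4(1+\omega),\qquad
  f(1)>1/3,\qquad \delta\le\epsilon .
\end{equation}
Theirs is the only proof we know of. It adapts the moment recurrences
of \cite{JLY} to the noise, argues that the local bests converge to the
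global best, transfers the limiting moments from fixed to moving best
positions, and applies Chebyshev's inequality to obtain improvements of
$G_t$. Its last step concludes that the target is reached almost
surely, which does not yet bound the expected time.

Our proof needs none of these steps, and it bounds the expectation
directly. Its scheme is a classical one for Markov chains: Foster's
drift condition \cite{Foster} is combined with a controllability
argument, as in Meyn and Tweedie \cite[Chapters~7 and~11]{MT}. Two
observations make the scheme work here in a few lines. The condition
$f(1)>0$ is precisely what is needed to choose the weight in an
explicit Lyapunov function. Moreover, both pulls are almost switched
off with positive probability, and the noise then controls the particle
wherever the best positions may be.

After the definitions in Section~\ref{sec:prelim}, the paper has two
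independent parts. Section~\ref{sec:divergence} settles a misprint in
the formula for $f(1)$ in \cite{LW}. Section~\ref{sec:noisy} contains
the whole proof of the theorem, with \eqref{eq:lw} weakened to
$0\le\omega<1$ and $f(1)>0$, followed by its extension to other
functions and higher dimensions.

\section{Preliminaries}\label{sec:prelim}

Algorithm~\ref{alg} shows the Noisy PSO of \cite{LW} with $m$
particles, minimising a function $h$ on $\R^n$. Throughout,
$\varphi_1,\varphi_2\ge0$ and $\alpha,\delta>0$. All random draws are
independent, and ties are broken by any fixed rule. Our proofs are
unchanged if the best positions are updated with $X_{t+1}$ and
$P_{t+1}$ in place of $X_t$ and $P_t$.

\begin{algorithm}
  \caption{Noisy PSO\label{alg}}
  \begin{algorithmic}
    \STATE Draw $X_0^{(i)},V_0^{(i)}$ uniformly from
      $[-\alpha,\alpha]^n$ and set $P_0^{(i)}=X_0^{(i)}$, for
      $1\le i\le m$.
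    \STATE Let $G_0$ be the best of $P_0^{(1)},\dots,P_0^{(m)}$.
    \FOR{$t=0,1,\dots$}
      \FOR{each particle and each coordinate (indices omitted)}
        \STATE Draw $R_t,S_t\sim\unif[0,1]$ and
          $\Delta_t\sim\unif[-\delta/2,\delta/2]$.
        \STATE $U_t=\varphi_1R_t(P_t-X_t)+\varphi_2S_t(G_t-X_t)+\Delta_t$
        \STATE $V_{t+1}=\omega V_t+U_t$
        \STATE $X_{t+1}=X_t+V_{t+1}$
      \ENDFOR
      \STATE Let $P_{t+1}^{(i)}$ be the better of $X_t^{(i)}$ and
        $P_t^{(i)}$, for $1\le i\le m$.
      \STATE Let $G_{t+1}$ be the best of $P_t^{(1)},\dots,P_t^{(m)}$.
    \ENDFOR
  \end{algorithmic}
\end{algorithm}

We call $U_t$ the \emph{force} on the particle. We write $\F_t$ for the
history of the whole swarm before the draws of step $t$. It determines
$X_t,V_t,P_t$ and $G_t$. Setting $X_{-1}:=X_0-V_0$ gives
$V_t=X_t-X_{t-1}$ for all $t\ge0$. For each fixed $t$, positions and
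velocities are bounded random variables.

The FHT for a set is the number of evaluations of $h$ until some
particle lies in that set. As in \cite{LW}, a step costs at most $m$
evaluations, so it suffices to count steps. We let
$\sphere(x):=\|x\|^2$ on $\R^n$. On $\R$, we let $\sphere^+(x):=x^2$
for $x\ge0$ and $\sphere^+(x):=\infty$ for $x<0$.

The polynomial of Jiang et al.\ \cite{JLY} is
\begin{equation}\label{eq:f}
\begin{split}
  f(1):={}&-(\varphi_1+\varphi_2)\omega^2
  +\left(\tfrac16\varphi_1^2+\tfrac16\varphi_2^2
  +\tfrac12\varphi_1\varphi_2\right)\omega\\
  &+\varphi_1+\varphi_2-\tfrac13\varphi_1^2-\tfrac13\varphi_2^2
  -\tfrac12\varphi_1\varphi_2 .
\end{split}
\end{equation}
By the \emph{mean square stability region} we mean the parameters with
$0\le\omega<1$ and $f(1)>0$.

\section{Divergence}\label{sec:divergence}

The polynomial \eqref{eq:f} is quoted correctly in
\cite[Statement~1]{LW}. In Lemma~5 and Theorem~4 of that paper,
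however, the coefficient of $\omega$ is printed as
$\frac16\varphi_2^2+\frac12\varphi_1^2\varphi_2^2$. The following
example shows that the main theorem would be false with the misprinted
coefficient, so it has to be read with \eqref{eq:f}. The example is not
used later.

Take $\omega=0.9$, $\varphi_1=1$, $\varphi_2=6$ and
$\delta=\epsilon=1/2$. The misprinted polynomial then exceeds $7$, and
the other conditions in \eqref{eq:lw} hold. We use a negative
fractional moment, a device known from Aizenman and Molchanov
\cite{AM}.

\begin{proposition}
  With these parameters and $m=\alpha=1$, there is a positive
  probability that the Noisy PSO on $\sphere^+$ has $G_0\ge0$ and never
  visits $[0,\epsilon]$.
\end{proposition}

\begin{proof}
  With positive probability, $X_0>1/2$ and
  $X_1-X_0=0.9V_0+\Delta_0>1$. Fix such a first step. Let
  $D_t:=|X_t-X_0|$, and let $\tau$ be the first $t\ge1$ with
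  $D_t\le1$. For $1\le t<\tau$, the particle is outside $[0,1]$, and so
  $P_t=G_t=X_0$. Given $\F_t$, $R_t$ and $\Delta_t$, the difference
  $X_{t+1}-X_0$ is then uniform on an interval of length $6D_t$. The
  average of $|u|^{-1/10}$ over such an interval is largest when it is
  centred at $0$. Since $3\cdot0.9^{10}>1$, we get
  \[
    \expect{D_{t+1}^{-1/10}\mid\F_t}\le\frac{(3D_t)^{-1/10}}{0.9}
    \le D_t^{-1/10}\qquad\text{for }1\le t<\tau .
  \]
  Thus $D_{\min\{t,\tau\}}^{-1/10}$, $t\ge1$, is a non-negative
  supermartingale, and it is at least $1$ once $t\ge\tau$. Markov's
  inequality gives $\prob{\tau<\infty}\le D_1^{-1/10}<1$.
\end{proof}

\section{Noisy PSO}\label{sec:noisy}

The following theorem contains \cite[Theorem~2]{LW}, because its
conditions follow from \eqref{eq:lw}.

\begin{theorem}\label{thm:main}
  Let $0\le\omega<1$ and $f(1)>0$. For every swarm size and all
  $\delta,\epsilon>0$, the Noisy PSO on $\sphere^+$ with $G_0\ge0$ has
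  finite expected FHT for the interval $[0,\epsilon]$.
\end{theorem}

Fix any initial configuration with $G_0\ge0$, and follow a particle
that starts at $G_0$. Best positions never get worse, so its local best
and the global best stay in $[0,G_0]$. In particular,
\begin{equation}\label{eq:bounded}
  |P_t|,\,|G_t|\le\alpha\qquad\text{for all }t\ge0 .
\end{equation}
We use nothing else about the objective function or the other
particles. All constants below depend only on
$\omega,\varphi_1,\varphi_2,\alpha,\delta$ and $\epsilon$. For a
constant $K>0$, let
\[
  B_t:=\{\,|X_t|\le K\text{ and }|V_t|\le K\,\}.
\]
Lemma~\ref{lem:drift} provides a potential that decreases in
expectation unless $B_t$ occurs. Lemma~\ref{lem:steer} shows that each
occurrence of $B_t$ gives a constant chance of hitting the target soon.
The theorem then follows by summing over $t$.

To define the potential, let
\[
  \mu:=\frac{\varphi_1+\varphi_2}{2},\qquad
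  \sigma^2:=\frac{\varphi_1^2+\varphi_2^2}{12},\qquad
  \rho:=1-\frac{\mu}{1+\omega}.
\]
The first two numbers are the mean and the variance of
$\varphi_1R_t+\varphi_2S_t$. In this notation, \eqref{eq:f} reads
\begin{align*}
  f(1)&=2\mu(1-\omega^2)+(\mu^2-\sigma^2)\omega-(\mu^2+\sigma^2)\\
      &=(1+\omega)\left((1-\omega^2)(1-\rho^2)-\sigma^2\right).
\end{align*}
Hence $f(1)>0$ implies $\rho^2<1$ and lets us choose a constant
$\gamma>0$ with
\begin{equation}\label{eq:gamma}
  \omega^2(1-\rho^2)<\gamma<1-\rho^2-\sigma^2 .
\end{equation}
The potential is
\[
  \Phi_t:=(X_t-\rho\omega X_{t-1})^2+\gamma X_{t-1}^2\ \ge\ 0 .
\]

\begin{lemma}\label{lem:drift}
  There are constants $K,b>0$ such that for all $t\ge0$,
  \[
    \expect{\Phi_{t+1}-\Phi_t\mid\F_t}\le-1+b\,\ind_{B_t}.
  \]
\end{lemma}

\begin{proof}
  Write $x:=X_t$ and $y:=X_{t-1}$. Since
  $1+\omega-\mu=\rho+\rho\omega$, the update equations give
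  \[
    X_{t+1}-\rho\omega x=(\rho x-\omega y)-\xi x+W,
  \]
  where $\xi:=\varphi_1R_t+\varphi_2S_t-\mu$ and
  $W:=\varphi_1R_tP_t+\varphi_2S_tG_t+\Delta_t$. Given $\F_t$, the
  variable $\xi$ has mean $0$ and variance $\sigma^2$. Moreover,
  $|\xi|\le\mu$, and $|W|\le2\mu\alpha+\delta/2$ by \eqref{eq:bounded}.
  When we square, the terms involving $W$ therefore contribute at most
  $C(1+|x|+|y|)$ for a constant $C$. Thus
  \[
    \expect{\Phi_{t+1}\mid\F_t}
    \le(\rho x-\omega y)^2+(\sigma^2+\gamma)x^2+C(1+|x|+|y|).
  \]
  Subtracting $\Phi_t$ and using
  $(\rho x-\omega y)^2-(x-\rho\omega y)^2=(1-\rho^2)(\omega^2y^2-x^2)$,
  we obtain
  \begin{equation}\label{eq:drift}
  \begin{split}
    \expect{\Phi_{t+1}-\Phi_t\mid\F_t}\le{}
    &-(1-\rho^2-\sigma^2-\gamma)\,x^2
     -\left(\gamma-\omega^2(1-\rho^2)\right)y^2\\
    &+C(1+|x|+|y|).
  \end{split}
  \end{equation}
  By \eqref{eq:gamma}, the coefficients of $x^2$ and $y^2$ are
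  negative. So the right-hand side is bounded above, and for large
  enough $K$ it is at most $-1$ whenever $|x|+|y|>K$. This includes the
  case that $B_t$ fails, because $X_t=x$ and $V_t=x-y$.
\end{proof}

For the second lemma, note that a small constant force, applied for
long enough, can move the particle to any given point. We show that the
actual forces imitate such a force with constant probability.

\begin{lemma}\label{lem:steer}
  For every constant $K>0$, there are constants $N\in\mathbb{N}$ and
  $p>0$ such that for all $t\ge0$,
  \[
    \prob{X_{t+N}\in[0,\epsilon]\mid\F_t}\ge p\,\ind_{B_t}.
  \]
\end{lemma}

\begin{proof}
  Condition on $\F_t$ and assume that $B_t$ occurs. Let
  $c_k:=\sum_{j=0}^{k-1}\omega^j$ and $c:=1/(1-\omega)$. Unrolling the
  update equations gives, for $k\ge0$,
  \begin{equation}\label{eq:unroll}
    X_{t+k}=z_k+\sum_{j=0}^{k-1}c_{k-j}\,U_{t+j},
    \qquad\text{where } z_k:=X_t+\omega c_kV_t .
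  \end{equation}
  Here $|z_k|\le(1+\omega c)K=cK$. Put
  $N:=\lceil4(cK+\epsilon)/\delta\rceil$ and $s:=c_1+\dots+c_N\ge N$.
  Then
  \[
    I:=\left[\frac{-z_N}{s},\frac{\epsilon-z_N}{s}\right]
    \subseteq\left[-\frac\delta4,\frac\delta4\right].
  \]
  If all of $U_t,\dots,U_{t+N-1}$ lie in $I$, then \eqref{eq:unroll}
  gives $X_{t+N}\in z_N+sI=[0,\epsilon]$.

  To bound the probability of this event, let $0\le k<N$, condition on
  $\F_{t+k}$, and assume that the first $k$ of these forces lie in $I$.
  By \eqref{eq:bounded} and \eqref{eq:unroll}, both $P_{t+k}$ and
  $G_{t+k}$ are within distance $L:=\alpha+cK+s\delta/4$ of $X_{t+k}$.
  Choose a constant $r\in(0,1]$ with
  $(\varphi_1+\varphi_2)rL\le\delta/4$. With probability $r^2$, both
  $R_{t+k}$ and $S_{t+k}$ are at most $r$. Given any such values,
  $U_{t+k}$ is uniform on an interval of length $\delta$ whose centre
  lies in $[-\delta/4,\delta/4]$. This interval contains $I$, which has
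  length $\epsilon/s$. So $U_{t+k}\in I$ has conditional probability at
  least $q:=r^2\epsilon/(s\delta)$, and the lemma holds with $p:=q^N$.
\end{proof}

It remains to combine the two estimates.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Let $T$ be the first $t\ge0$ with $X_t\in[0,\epsilon]$, and let
  $T=\infty$ if there is none. The event $T>t$ is determined by $\F_t$,
  so Lemma~\ref{lem:steer}, with $K$ from Lemma~\ref{lem:drift}, yields
  \[
    p\sum_{t\ge0}\prob{T>t\text{ and }B_t}
    \le\sum_{t\ge0}\prob{t<T\le t+N}\le N .
  \]
  The last step holds because at most $N$ values of $t$ satisfy
  $t<T\le t+N$. Now multiply the inequality of Lemma~\ref{lem:drift} by
  $\ind_{\{T>t\}}$, take expectations, and sum over $0\le t<M$. The
  left-hand side telescopes, and we get
  \[
    \expect{\Phi_{\min\{T,M\}}}-\Phi_0
    \le-\expect{\min\{T,M\}}+bN/p .
  \]
  Since the potential is non-negative, letting $M\to\infty$ gives
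  \[
    \expect{T}\le\Phi_0+bN/p .
  \]
  Finally, $|X_0|\le\alpha$ and $|X_{-1}|\le2\alpha$, so $\Phi_0$ is at
  most a constant. The bound is therefore uniform over all initial
  configurations with $G_0\ge0$.
\end{proof}

The objective function entered only through \eqref{eq:bounded}. The
same proof thus covers the two-sided \sphere, an extension suggested in
\cite{LW}, and it does so in every dimension.

\begin{corollary}
  Let $h\colon\R^n\to\R$ be continuous with $h(x)\to\infty$ as
  $\|x\|\to\infty$, and let $0\le\omega<1$ and $f(1)>0$. For every
  swarm size and all $\delta,\epsilon>0$, the Noisy PSO on $h$ has
  finite expected FHT for the set $\{x: h(x)<\min h+\epsilon\}$.
\end{corollary}

\begin{proof}
  All best positions lie in the bounded set on which $h$ is at most its
  maximum over $[-\alpha,\alpha]^n$. The target is open and non-empty,
  and the update equations are invariant under translation. After
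  moving the origin, we may therefore assume that the target contains a
  cube $[0,\epsilon']^n$ with $\epsilon'>0$. The initial values remain
  bounded, and \eqref{eq:bounded} holds in every coordinate with
  another constant in place of $\alpha$.

  Follow any particle. Let $\Phi_t$ be the sum of the potentials of its
  $n$ coordinates, and let $B_t$ require the bound $K$ in every
  coordinate. Summing \eqref{eq:drift} over the coordinates gives
  Lemma~\ref{lem:drift} as before. Given the history, the $n$
  coordinates of the force are independent, so Lemma~\ref{lem:steer}
  holds for the cube with $\epsilon'$ in place of $\epsilon$ and $q^n$
  in place of $q$. The proof of Theorem~\ref{thm:main} now applies to
  the hitting time of the cube.
\end{proof}

\section{Conclusions}

The Noisy PSO has finite expected FHT because mean square stability
brings a particle back to a bounded region, and the noise can take it
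from there to any target. Limiting moments and the convergence of the
best positions play no part, and this is why the conditions $f(1)>1/3$
and $\delta\le\epsilon$ can be relaxed to $f(1)>0$. The resulting bound
is very large, since it gives the swarm no credit for improving its
best positions. A bound that is polynomial in $n$ and $1/\epsilon$, the
second goal set in \cite{LW}, would have to use the shape of the
objective function.

\end{document}
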